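# THE PRICE OF SPARE PROTOTYPES IN MULTI-HEAD HIERARCHY RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hierarchy with $L$ levels can be learned by fitting pairwise grades with a weighted sum of the co-assignments of $L$ clustering heads. For one-hot heads with exactly the right cluster counts, evenly spaced grades are known to give recovery at uniform error below $1/L$. We determine how much of this guarantee survives when the heads may use $s$ surplus clusters in total. We assume that the constraints connect each finest cluster and join every two finest clusters. With even spacing, a single surplus cluster permits a wrong solution of zero error. Over all choices of grade breakpoints, the largest error that guarantees recovery of every hierarchy is $\Theta(1/(sL^2))$ for $1\le s\le L$. One spare prototype per head already reduces it to $\Theta(L^{-3})$. These orders hold for both one-hot and soft heads. The impossibility result rests on an elementary theorem about short, nearly equal subset sums of real numbers. If every non-finest cluster has at least two children, the optimal one-hot tolerance under unrestricted counts is exactly $2/(L(L+1))$.

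## 1 INTRODUCTION

Graded pairwise supervision can record the deepest level of a hierarchy that two samples share. GDP-Hier (Anonymous, 2027) learns from such grades with one head per level. It fits a single composite of the heads, weighted by the increments between grade breakpoints, and does not force their partitions to be nested. Theorem 5.4 of that paper shows that an accurate composite nevertheless yields the true partitions, provided the heads are decisive and each has exactly the true number of nonempty clusters. The paper lists prescribed counts and unenforced nesting among its limitations.

These limitations interact. Take two levels with weights $1/2$ and $1/2$, and a coarse cluster made of two fine clusters. Let the coarse head separate the two, and let the fine head merge them. Their composite relation is still $1/2$, so the fit is exact although both heads are wrong. This needs only one spare prototype in the coarse head.

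Unequal weights defeat this example, and changing the weights requires no new annotation. At greater depth, however, a whole group of fine heads can stand in for a group of coarse heads. We ask how large a fitting error the best possible breakpoints can tolerate. Table 1 gives the answer.

Table 1: Optimal uniform-error tolerance for one-hot heads under covering constraints (Section 3). For soft heads, each entry is smaller by a factor of at most three.

| Surplus clusters allowed | Hierarchies | Optimal tolerance |
|---|---|---|
| None | All | $1/L$ |
| One in total | All | $2/(L(L+1))$ |
| $s$ in total, $1\le s\le L$ | All | $\Theta(1/(sL^2))$ |
| One per head, or any number | All | Between $4/(L(L^2+3))$ and $228/L^3$ |
| Any number | Branching | $2/(L(L+1))$ |

Our contributions are: (i) an exact formula for the one-hot tolerance of any breakpoints; (ii) explicit breakpoints with tolerance at least $1/(sL^2)$; (iii) a matching impossibility result for all real breakpoints, proved through two subset-sum inequalities; (iv) the exact one-hot optimum for branching hierarchies.

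## 2 RELATED WORK

**Recovery from pairwise supervision.** Nguyen et al. (2023) study the identifiability of memberships for a single co-assignment head. Constrained and comparison-based hierarchical methods construct a tree, so their outputs are nested automatically (Chatziafratis et al., 2018; Ghoshdastidar et al., 2019). The closest result to ours is Theorem 5.4 of Anonymous (2027), whose model and soft-to-hard rounding step we adapt. That theorem requires exact counts, but fewer constrained pairs than we assume.

**Disjoint subset sums.** Let $H(n)$ be the largest $k$ for which two $k$-subsets of $\{1,\dots,n\}$ have no common nonzero subset sum. Erdős & Sárközy (1990), addressing a question of Straus, proved $H(n)=O(\sqrt{n\log n})$. Conlon et al. (2021, Corollary 1.10) obtained the correct order $\sqrt n$, and their Theorem 6.1 also controls the number of summands in the underlying progressions. Vaughn (2026) gives an intersection bound for integer multisets with explicit constants.

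These results concern integers. Rounding real weights to integers can perturb a relation with $t$ terms by order $t$, which would erase the factor $s$ that we need. We therefore work directly over the reals.

**Techniques used here.** Our breakpoints use Straus's (1966) device of shifting an interval so that sums with different numbers of terms cannot coincide. Measuring the growth of subset sums under translation goes back to Erdős & Heilbronn (1964). Our double counting of exchanges adapts Szemerédi's (1970) argument for finite abelian groups. The additional step is to replace finiteness of the group, using interval rotations in Lemma 5.3 and a compensating partial sum in Lemma 5.4.

## 3 PROBLEM FORMULATION

**Hierarchies and grades.** Fix $L\ge2$, and write $[\ell]=\{1,\dots,\ell\}$ and $[0]=\emptyset$. A hierarchy consists of nested partitions $\mathcal S^{(1)},\dots,\mathcal S^{(L)}$ of a finite sample set, with cluster counts $K^{(1)}<\dots<K^{(L)}$. Its finest clusters are its *leaves*. The depth $d(x,y)\in\{0,\dots,L\}$ is the number of levels at which $x$ and $y$ share a cluster.

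Breakpoints $0=\beta_0<\dots<\beta_L=1$ have increments $\Delta_\ell=\beta_\ell-\beta_{\ell-1}$, the smallest of which is $\Delta_{\min}$. For any indexed sequence we abbreviate sums as in $\Delta(I)=\sum_{\ell\in I}\Delta_\ell$. The grade of a pair is $g_{xy}=\Delta([d(x,y)])$.

**Heads and surplus.** Head $\ell$ assigns each sample $x$ a probability vector $q_x^{(\ell)}$ over finitely many prototypes. The composite relation is

$$r_{xy}=\sum_{\ell=1}^L\Delta_\ell\,\langle q_x^{(\ell)},q_y^{(\ell)}\rangle. \tag{1}$$

Taking the argmax, with ties broken arbitrarily, gives a partition with $\widehat K^{(\ell)}$ nonempty clusters. The heads *recover* the hierarchy if this partition equals $\mathcal S^{(\ell)}$ for every $\ell$. Their *surplus* is

$$\sum_{\ell=1}^L\max\{\widehat K^{(\ell)}-K^{(\ell)},0\}.$$

If head $\ell$ has $K^{(\ell)}+s_\ell$ prototypes with $s_\ell\ge0$, the surplus is at most $\sum_\ell s_\ell$. Prototypes may remain unused.

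**Constraints and tolerance.** A set $\mathcal C$ of pairs is *covering* if:

- each leaf has at least two samples and is connected by the pairs of $\mathcal C$ inside it;
- every two leaves are joined by a pair of $\mathcal C$.

Without the second condition, the finest head could merge two leaves undetected. The *error* of the heads is $\max_{(x,y)\in\mathcal C}|r_{xy}-g_{xy}|$.

For an integer $s\ge0$, the *tolerance* $\tau_s(\Delta)$ is the largest $\delta$ such that, for every hierarchy and every covering $\mathcal C$, all one-hot heads with surplus at most $s$ and error below $\delta$ recover the hierarchy. Allowing arbitrary probability vectors defines $\tau_s^{\rm soft}(\Delta)$.

## 4 BREAKPOINT DESIGN

### 4.1 The exchange gap

An *exchange* is a pair of sets $I,J\subseteq[L]$, not both empty, such that $i<j$ for all $i\in I$ and $j\in J$. It describes two samples that are wrongly separated by the heads in $I$ and wrongly merged by those in $J$. Define

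$$\gamma_s(\Delta)=\min\big\{|\Delta(I)-\Delta(J)| : (I,J)\text{ is an exchange},\ |I|\le s\big\}. \tag{2}$$

Then $\Delta_{\min}=\gamma_0\ge\gamma_1\ge\cdots$, and $\gamma_s=\gamma_L$ for $s\ge L$. Evenly spaced breakpoints have $\gamma_1=0$.

### 4.2 Shifted arithmetic increments

For $s\ge1$, set $j_0=\min\{s-1,\lfloor(L-1)/2\rfloor\}$ and

$$N=j_0(L-1-j_0),\qquad T=LN+\frac{L(L+1)}2,\qquad \Delta_\ell=\frac{N+\ell}{T}. \tag{3}$$

The increasing order prevents cancellation when $|I|\le|J|$. The shift $N$ prevents it when $|I|>|J|$.

**Proposition 4.1** (Gap of the design). *The increments in Eq. (3) satisfy $\gamma_s(\Delta)\ge1/T$, and $T\le\min\{sL^2,\ L(L^2+3)/4\}$.*

Appendix A.1 gives the proof. For four levels and one surplus cluster, the breakpoints are $0,0.1,0.3,0.6,1$.

## 5 THEORETICAL ANALYSIS

We first identify the tolerance with the exchange gap, then bound the gap for all breakpoints, and finally treat branching hierarchies.

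**Tolerance of given breakpoints.** An accurate fit on pairs of grade one already forces the heads to be nearly one-hot, so no separate decisiveness assumption is needed.

**Lemma 5.1** (Rounding). *If heads have error $\delta$ on a covering set, their one-hot argmax roundings have error at most $3\delta$.*

**Theorem 5.2** (Exact tolerance). *For all breakpoints and all $s\ge0$,*

$$\tau_s(\Delta)=\gamma_s(\Delta),\qquad \gamma_s(\Delta)/3\le\tau_s^{\rm soft}(\Delta)\le\gamma_s(\Delta).$$

*Failure at error $\gamma_s(\Delta)$ occurs even when all pairs are constrained and $|\widehat K^{(\ell)}-K^{(\ell)}|\le1$ for every $\ell$.*

Appendices A.2 and A.3 give the proofs. The failing heads reverse no grade comparison, so GDP-Hier's ranking loss is zero on them. Their accuracy at each affected level can be arbitrarily close to $1/2$, and reordering the heads does not give recovery. The last sentence of the theorem also shows that one spare prototype per head is as harmful as arbitrarily many.

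**Nearly equal subset sums.** Call a set of reals *separated* if distinct elements differ by at least $1$. Write $\sigma(U)$ for the sum of a finite set $U$. The next lemma shows that short exchanges can be avoided only by using large weights.

**Lemma 5.3** (Short sums). *Let $A\subset(M/2,M]$ be separated, with $|A|=k$. Let $h$ be an integer with $1\le h\le k/2$, and let $b_1,\dots,b_{h+1}\in(M/2,M]$. Suppose that*

$$|\sigma(U)-b(V)|\ge1$$

*for all $U\subseteq A$ with $1\le|U|\le h+1$ and all $V\subseteq[h+1]$. Then $hk\le75M$.*

When the number of summands is unrestricted, the elements need not have comparable sizes.

**Lemma 5.4** (Unrestricted sums). *Let $A\subset(0,M]$ be separated, with $|A|=k$, and let $b_1,\dots,b_m\in(0,M]$ have total at least $\sigma(A)$. Suppose that $|\sigma(U)-b(V)|\ge1$ for all nonempty $U\subseteq A$ and all $V\subseteq[m]$. Then $k(k-1)\le18M$.*

Appendices A.4 and A.5 prove the lemmas. The $b_i$ need not be distinct in either one. For integers, Lemma 5.4 gives $H(n)\le3\sqrt{2n}+1$. This is asymptotically within a factor of three of the lower bound $(1-o(1))\sqrt{2n}$ noted by Conlon et al. (2021).

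**Optimal breakpoints.** Let $\tau^*(L,s)=\sup_\Delta\tau_s(\Delta)$, where the supremum ranges over all real breakpoints.

**Theorem 5.5** (Price of surplus clusters). *There is an absolute constant $C$ such that, for all $L\ge2$ and $1\le s\le L$,*

$$\frac1{sL^2}\le\tau^*(L,s)\le\frac{C}{sL^2}.$$

*Moreover,*

$$\tau^*(L,0)=\frac1L,\qquad \tau^*(L,1)=\frac2{L(L+1)},\qquad \frac4{L(L^2+3)}\le\tau^*(L,L)\le\frac{228}{L^3}.$$

*For soft heads, the upper bounds are unchanged and the lower bounds hold after division by three.*

Appendix A.6 gives the proof, with the unoptimized value $C=4\cdot10^5$. Thus Eq. (3) is optimal up to a constant at every surplus. Any extension of the GDP-Hier recovery theorem to surplus $s\le L$, valid for all hierarchies, must lose a factor of order $sL$ in the admissible error.

**Branching hierarchies.** The examples behind Theorem 5.5 contain clusters that stay unchanged over many levels. Some such feature is necessary. Call a hierarchy *branching* if $K^{(1)}\ge2$ and every cluster at each level $\ell<L$ has at least two children.

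**Theorem 5.6** (Exact optimum under branching). *Let $T_0=L(L+1)/2$, and place no restriction on surplus.*

*(a) With $\Delta_\ell=(L+1-\ell)/T_0$, one-hot heads with error below $1/T_0$ on a covering set recover every branching hierarchy. For soft heads, error below $1/(3T_0)$ suffices.*

*(b) For all breakpoints and every branching hierarchy, some one-hot heads fail to recover it while having error at most $1/T_0$ on all pairs.*

Appendix A.7 gives the proof.

## 6 CONCLUSION

When cluster counts are inexact, the composite weights must themselves distinguish the heads. The best tolerance they can provide is of order $1/(sL^2)$, and even spacing provides none. The loss comes from unenforced nesting. If one-hot heads are nested, the heads that agree on a pair form a prefix of $[L]$, so error below $\Delta_{\min}$ on a covering set gives recovery at any surplus.

Our results concern uniform error and partitions read directly from the heads. They do not say which solutions gradient training finds, and they do not limit methods that build a tree from the composite afterwards. The constants in Theorem 5.5 remain open for $s\ge2$. At small depth, the more informative upper bound is $\tau^*(L,s)\le2/(L(L+1))$, valid for all $s\ge1$.

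## A ADDITIONAL THEORETICAL DETAILS

The proofs below use no external theorems.

### A.1 Proof of Proposition 4.1

Put $w_\ell=N+\ell$, and let $(I,J)$ be an exchange with $|I|\le s$. If $|I|\le|J|$, then $J$ is nonempty and each of its weights exceeds each weight in $I$. The weights are positive integers, so $w(J)-w(I)\ge1$.

Otherwise, put $j=|J|$, so that $|I|\ge j+1$. Then $j\le s-1$ and $2j+1\le L$, which gives $j\le j_0$. Comparing the $j+1$ smallest weights with the $j$ largest,

$$w(I)-w(J)\ge N+\frac{(j+1)(j+2)}2-jL+\frac{j(j-1)}2=N+1-j(L-1-j)\ge1.$$

The last step uses that $j(L-1-j)$ is increasing for $j\le(L-1)/2$. Hence $\gamma_s\ge1/T$. The two bounds on $T$ follow from $N\le(s-1)L$ and $N\le(L-1)^2/4$. □

### A.2 Proof of Lemma 5.1

Let $\epsilon_x^{(\ell)}=1-\max_k q_{x,k}^{(\ell)}$. Each sample $x$ has a constrained partner $x'$ in its own leaf. Since $g_{xx'}=1$ and $\langle q_x^{(\ell)},q_{x'}^{(\ell)}\rangle\le1-\epsilon_x^{(\ell)}$,

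$$\sum_\ell\Delta_\ell\,\epsilon_x^{(\ell)}\le1-r_{xx'}\le\delta.$$

For any $x,y$, the inner product $\langle q_x^{(\ell)},q_y^{(\ell)}\rangle$ is the probability that independent draws from the two vectors agree. Both draws equal their argmax labels with probability at least $1-\epsilon_x^{(\ell)}-\epsilon_y^{(\ell)}$. Rounding therefore changes the inner product by at most $\epsilon_x^{(\ell)}+\epsilon_y^{(\ell)}$, and changes $r_{xy}$ by at most $2\delta$. □

### A.3 Proof of Theorem 5.2

For one-hot heads, let $\operatorname{Agr}(x,y)\subseteq[L]$ be the set of heads that give $x$ and $y$ the same label. Then $r_{xy}=\Delta(\operatorname{Agr}(x,y))$. Recovery means that $\operatorname{Agr}(x,y)=[d(x,y)]$ for all pairs.

**Extension to all pairs.** Suppose that one-hot heads have error $\delta<\Delta_{\min}$ on a covering set. No head separates a constrained pair inside a leaf, so by connectivity every head is constant on each leaf. Both $r$ and $g$ then depend only on the leaves of the two samples. Every two leaves are joined by a constraint, so $|r_{xy}-g_{xy}|\le\delta$ for all pairs.

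**Recovery below the gap.** Suppose that the surplus is at most $s$ and the error is below $\gamma_s\le\Delta_{\min}$. If recovery fails, choose a pair with $\operatorname{Agr}(x,y)\ne[d(x,y)]$ whose depth $d$ is smallest. The sets

$$I=[d]\setminus\operatorname{Agr}(x,y),\qquad J=\operatorname{Agr}(x,y)\setminus[d]$$

form an exchange.

Fix $i\in I$. Any two samples in different level-$i$ clusters have depth less than $i\le d$. By minimality their agreement set is correct, so head $i$ separates them. Head $i$ therefore refines $\mathcal S^{(i)}$. The refinement is strict because the head also separates $x$ from $y$. Thus $\widehat K^{(i)}\ge K^{(i)}+1$ for every $i\in I$, and so $|I|\le s$. This gives the contradiction

$$|r_{xy}-g_{xy}|=|\Delta(I)-\Delta(J)|\ge\gamma_s.$$

**Failure at the gap.** Let $(I,J)$ attain the minimum in Eq. (2). Put $d=\max I$, or $d=0$ if $I$ is empty. Start from a complete binary hierarchy with $2^\ell$ clusters at level $\ell$ and two samples per leaf. Add two sets $P,Q$ of $n\ge2$ new samples each. At levels up to $d$ they form the single cluster $P\cup Q$, and at later levels they form two clusters.

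Let every head be correct on the binary part and use fresh labels on $P\cup Q$. Head $\ell$ is constant on each of $P$ and $Q$, and gives them the same label exactly when $\ell\in([d]\setminus I)\cup J$.

Pairs between $P$ and $Q$ have error $|\Delta(I)-\Delta(J)|=\gamma_s$, and all other pairs are fitted exactly. Heads in $I$ have one cluster too many, heads in $J$ have one too few, and the others are correct. Recovery thus fails with surplus $|I|\le s$. This proves $\tau_s=\gamma_s$ and $\tau_s^{\rm soft}\le\gamma_s$. Lemma 5.1 gives $\tau_s^{\rm soft}\ge\gamma_s/3$.

**Properties of the example.** The perturbed pairs share one grade and move by at most $\Delta_{\min}$, so no grade comparison is reversed. At each level in $I\cup J$, accuracy tends to $1/2$ as $n\to\infty$. On the binary part only head $\ell$ matches level $\ell$, so no reordering of the heads recovers the hierarchy. □

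### A.4 Proof of Lemma 5.3

We build an increasing family of thickened sets of signed sums. The hypothesis forces translations by elements of $A$ to carry substantial measure into each set. A balance inequality then forces measure out of it, so the family must grow inside a bounded window.

Since $A$ has at least two elements, $M>2$. Let $\mu$ denote Lebesgue measure, and set

$$W_0=[-5M/4,\,3M/4),\qquad W=[-9M/4,\,7M/4].$$

For measurable $E\subseteq\mathbb R$ and $z\in\mathbb R$, define

$$\operatorname{in}_E(z)=\mu\{x\in W_0\setminus E:x+z\in E\},$$

$$\operatorname{out}_E(z)=\mu\{x\in W\cap E:x+z\in W\setminus E\}.$$

**Balance.** We claim that for all $a,b\in(M/2,M]$,

$$\operatorname{in}_E(a)\le\operatorname{out}_E(a)+2\operatorname{out}_E(-b). \tag{4}$$

For $y\in\mathbb R$, consider the map that adds $a$ on $[y-b,y)$ and subtracts $b$ on $[y,y+a)$. It is a measure-preserving bijection of $[y-b,y+a)$, so it moves as much measure into $E$ as out of $E$. In particular,

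$$\begin{aligned}\mu\{x\in[y-b,y)\setminus E:x+a\in E\}\le{}&\mu\{x\in[y-b,y)\cap E:x+a\notin E\}\\&+\mu\{x\in[y,y+a)\cap E:x-b\notin E\}.\end{aligned}$$

Sum this over $y=3M/4-ib$ for integers $0\le i<\lceil2M/b\rceil$. The intervals $[y-b,y)$ are disjoint and cover $W_0$. The intervals $[y,y+a)$ cover each point at most twice, because $a<2b$. Every interval $[y-b,y+a)$ lies in $W$, because $b\lceil2M/b\rceil\le3M$. This proves Eq. (4).

**A random increasing family.** Order $A$ uniformly at random. For $0\le t\le h+1$, let $X_t$ consist of its first $m_t=\lfloor k/4\rfloor+t$ elements. For $1\le t\le h$ we have $k/4\le m_t\le3k/4$, and in particular $m_{h+1}\le k$. Define

$$E_t=\{\sigma(U)-b(V)+x:\ U\subseteq X_t,\ |U|\le t,\ V\subseteq[t],\ |x|<1/2\}.$$

These sets increase with $t$, and $E_t$ depends on the ordering only through the set $X_t$. Put $D_t=\mu((E_{t+1}\setminus E_t)\cap W)$ and $\nu_t=\mathbb E D_t$. Then

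$$\sum_{t=0}^h\nu_t\le\mu(W)=4M. \tag{5}$$

For the next two steps, fix $1\le t\le h$ and write $E=E_t$.

**Inflow is large.** Take $a\in X_t$, $a'\in A\setminus X_t$ and $|x|<1/2$. Then $x+a\in E$. On the other hand, $x-a'\notin E$. Otherwise there would be $U\subseteq X_t$ with $|U|\le t$ and $V\subseteq[t]$ such that $|\sigma(U\cup\{a'\})-b(V)|<1$, contrary to the hypothesis.

Since $M>2$, both $x-a'$ and $x+a-a'$ lie in $W_0$. There are two cases:

- If $x+a-a'\in E$, the point $x-a'$ is counted by $\operatorname{in}_E(a)$.
- If $x+a-a'\notin E$, the point $x+a-a'$ is counted by $\operatorname{in}_E(a')$.

For fixed $a$, the intervals $-a'+(-1/2,1/2)$ are disjoint by separation. For fixed $a'$, so are the intervals $a-a'+(-1/2,1/2)$. Integrating over $x$ and summing over $(a,a')$ gives

$$\frac{3k^2}{16}\le m_t(k-m_t)\le\sum_{a\in A}\operatorname{in}_E(a). \tag{6}$$

**Outflow forces growth.** Let $a^+$ be the element of $X_{t+1}\setminus X_t$, and let $a^-$ be the element of $X_t\setminus X_{t-1}$. Both $E+a^+$ and $E-b_{t+1}$ lie in $E_{t+1}$, so

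$$\operatorname{out}_E(a^+)\le D_t,\qquad\operatorname{out}_E(-b_{t+1})\le D_t.$$

Also $E_{t-1}+a^-\subseteq E$. Every point counted by $\operatorname{out}_E(a^-)$ therefore lies in $(E_t\setminus E_{t-1})\cap W$, so $\operatorname{out}_E(a^-)\le D_{t-1}$.

Conditional on $X_t$, the element $a^+$ is uniform in $A\setminus X_t$ and $a^-$ is uniform in $X_t$. Hence

$$\mathbb E\sum_{a\in A}\operatorname{out}_E(a)\le(k-m_t)\nu_t+m_t\nu_{t-1}\le\frac{3k}4(\nu_t+\nu_{t-1}).$$

**Summation.** Apply Eq. (4) with $b=b_{t+1}$ to each term of Eq. (6), and take expectations:

$$\frac{3k^2}{16}\le\frac{3k}4(\nu_t+\nu_{t-1})+2k\nu_t.$$

Summing over $t=1,\dots,h$ and using Eq. (5) yields $3hk^2/16\le14kM$. Thus $hk\le224M/3<75M$. □

### A.5 Proof of Lemma 5.4

Assume $k\ge2$. Taking $V=\emptyset$ in the hypothesis shows that $A\subset[1,M]$. Let $Z$ be the set of integers from $\lfloor1-2M\rfloor$ to $\lfloor M-1\rfloor$, so that $|Z|\le3M$.

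For $X\subseteq A$, let $j(X)$ be the least $j\ge0$ with $b([j])\ge\sigma(X)$. Define

$$F(X)=Z\cap\{\lfloor\sigma(U)-b(V)\rfloor:\ U\subseteq X,\ V\subseteq[j(X)]\}.$$

Both $j(X)$ and $F(X)$ are nondecreasing under inclusion.

**Exchanging one element.** For $a\in X$ and $a'\in A\setminus X$, put $X'=(X\setminus\{a\})\cup\{a'\}$ and

$$y(a,a')=\sigma(X')-b([j(X)]).$$

By minimality, $\sigma(X)-b([j(X)])\in(-M,0]$. Since $|a-a'|\le M-1$, we have $\lfloor y(a,a')\rfloor\in Z$, and hence $\lfloor y(a,a')\rfloor\in F(X\cup\{a'\})$.

This integer does not lie in $F(X\setminus\{a\})$. Otherwise some $U\subseteq X\setminus\{a\}$ and $V\subseteq[j(X)]$ would satisfy

$$|\sigma(X'\setminus U)-b([j(X)]\setminus V)|<1,$$

which is impossible because $X'\setminus U$ contains $a'$.

The integer $\lfloor y(a,a')\rfloor$ therefore lies in $F(X\cup\{a'\})\setminus F(X)$ or in $F(X)\setminus F(X\setminus\{a\})$. When one of $a,a'$ is fixed, separation makes these integers distinct. Counting pairs gives

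$$|X|(k-|X|)\le\sum_{a'\in A\setminus X}|F(X\cup\{a'\})\setminus F(X)|+\sum_{a\in X}|F(X)\setminus F(X\setminus\{a\})|.$$

**Averaging.** Let $f_t$ be the mean of $|F(X)|$ over the $t$-subsets of $A$. This sequence is nondecreasing. For $1\le t\le k-1$, averaging the last inequality gives

$$t(k-t)\le(k-t)(f_{t+1}-f_t)+t(f_t-f_{t-1}).$$

Sum over $t$. The left side totals $(k+1)k(k-1)/6$. On the right, each increment $f_{t+1}-f_t$ has coefficient at most $(k-t)+(t+1)=k+1$. Hence $k(k-1)/6\le f_k-f_0\le3M$. □

### A.6 Proof of Theorem 5.5

By Theorem 5.2 it suffices to study $\gamma_s$. The case $s=0$ follows from $\gamma_0=\Delta_{\min}\le1/L$, with equality for even spacing. For $s\ge1$, Proposition 4.1 gives all the lower bounds, with $T=L(L+1)/2$ when $s=1$.

For the upper bounds, fix $s\ge1$ and breakpoints with $\gamma=\gamma_s(\Delta)>0$. Set $w_\ell=\Delta_\ell/\gamma$, so that $\sum_\ell w_\ell=1/\gamma$. Exchanges with $|I|,|J|\le1$ show that the $w_\ell$ are at least $1$ and differ pairwise by at least $1$.

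**One surplus cluster.** The $m$-th smallest weight satisfies $w_{(m)}\ge m$. Hence $1/\gamma\ge L(L+1)/2$.

**General surplus.** Let $2\le s\le L$. For $M\ge1$, let $n(M)$ be the number of weights in $(M/2,M]$, and put $k=\lfloor n(M)/2\rfloor$. If $k\ge2$, take

$$h=\min\{s-1,\lfloor k/2\rfloor\}\ge\min\{s,k\}/3.$$

List the weights in $(M/2,M]$ in order of level. Let $A$ consist of the first $k$, and let $b_1,\dots,b_{h+1}$ be the next $h+1\le k$. Since $h+1\le s$, Eq. (2) supplies the hypothesis of Lemma 5.3. Therefore $k\min\{s,k\}\le225M$, and so

$$k\le225M/s+15\sqrt M.$$

This inequality also holds when $k\le1$. Thus $n(M)\le2k+1\le450M/s+31\sqrt M$.

At least $L/2$ weights lie in $[1,R]$, where $R=2/(\gamma L)$ is twice their mean. Summing over those $M\in\{R,R/2,R/4,\dots\}$ that are at least $1$,

$$L/2\le900R/s+106\sqrt R.$$

One of the two terms on the right is at least $L/4$. Hence $R\ge sL/3600$ or $R\ge L^2/424^2$. Since $s\le L$, both cases give $R\ge sL/424^2$, and so $\gamma\le4\cdot10^5/(sL^2)$.

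**Unrestricted surplus.** Let $s=L$, fix $m\in[L]$, and put $k=\lfloor m/2\rfloor$. List the $2k$ smallest weights in order of level and split the list into halves. Apply Lemma 5.4 with $M=w_{(m)}$, taking a half of smaller total as $A$ and the other half as the $b_i$. This gives

$$72w_{(m)}\ge4k(k-1)\ge m^2-4m.$$

Adding $4w_{(m)}\ge4m$ yields $w_{(m)}\ge m^2/76$. Summing over $m$ gives $1/\gamma\ge L^3/228$. □

### A.7 Proof of Theorem 5.6

**Part (a).** By Lemma 5.1 it suffices to treat one-hot heads. Here $\Delta_{\min}=1/T_0$, so the error bound extends to all pairs, as in Appendix A.3. Grades and composite values are multiples of $1/T_0$, so the fit is exact.

We prove by descending induction on $\ell$ that $\operatorname{Agr}(x,y)=[d(x,y)]$ whenever $d(x,y)\ge\ell$. For $\ell=L$ this follows from $r_{xy}=1$. Assume it for some $\ell\ge1$, and take a pair $x,y$ of depth $\ell-1$.

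Let $P$ be the level-$\ell$ cluster of $x$. Every sample in $P$ has depth $\ell-1$ with $y$. By the induction hypothesis, heads $1,\dots,\ell$ are constant on $P$, and each head $j>\ell$ induces the true level-$j$ partition on $P$. So for each $j>\ell$, at most one level-$j$ cluster in $P$ carries the head-$j$ label of $y$.

Descend from $P$ to a leaf, choosing at each level a child other than that cluster. Branching makes this possible. A sample $x'$ in the resulting leaf satisfies $\operatorname{Agr}(x',y)\subseteq[\ell]$.

By exactness, the set $[\ell]\setminus\operatorname{Agr}(x',y)$ has weight $\Delta_\ell$. Since $\Delta_\ell$ is strictly smaller than all earlier increments, this set is $\{\ell\}$. The first $\ell$ heads are constant on $P$, so $\operatorname{Agr}(x,y)\cap[\ell]=[\ell-1]$. These heads already contribute the whole grade $g_{xy}$. Hence $\operatorname{Agr}(x,y)=[\ell-1]$, which completes the induction.

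**Part (b).** Either some $\Delta_i\le1/T_0$, or $|\Delta_i-\Delta_j|\le1/T_0$ for some $i\ne j$. Otherwise the $m$-th smallest increment would exceed $m/T_0$ for every $m$, and the increments would sum to more than one.

Start from the true heads. In the first case, merge all clusters of head $i$. This changes every composite value by at most $\Delta_i$, and the head is wrong because $K^{(i)}\ge2$. In the second case, interchange the partitions of heads $i$ and $j$ inside one coarsest cluster. This changes every composite value by at most $|\Delta_i-\Delta_j|$. By branching, the two partitions differ on that cluster, so recovery fails. □
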